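\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\xini}{x_{\mathrm{ini}}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
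\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Instance-Dependent Regret in\\
Continuous-Time Reinforcement Learning via Stopped Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CT-MLE is an optimistic maximum likelihood algorithm for controlling an unknown diffusion that is observed at finitely many times per episode. Zhao, Yu, Wang, Huang and Zhou bounded its regret in terms of the variance of the return and the squared measurement gaps. We give a short, self-contained proof of their theorem. In the analysis, each episode is stopped once the optimistic model has accumulated one unit of squared Hellinger error. The ordinary eluder argument then bounds the total stopped error, and a quadratic potential converts this error into regret. The only tail bounds used are those of Markov and Ville. The algorithm and its confidence radius are unchanged, and the bound improves by logarithmic factors.
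\end{abstract}

\section{Introduction}

In continuous-time reinforcement learning (CTRL), reward accrues at every instant, but the learner sees the state only when it takes a measurement. Regret should therefore reflect both the noise in the system and the spacing of the measurements. \citet{zhao2025} made this precise. Their algorithm, CT-MLE, has regret
\[
\widetilde O\Bigg(d^2+d\sqrt{\sum_{n=1}^N\sum_{k=0}^{m_n-1}\Delta_{n,k}^2+\sum_{n=1}^N\Var^{u_n}}\,\Bigg)
\]
over $N$ episodes. Here $d$ measures the complexity of the model class, the $\Delta_{n,k}$ are the measurement gaps of episode $n$, and $\Var^{u_n}$ is the variance of the return of the policy played in that episode.

Their proof passes through eighteen lemmas, and two difficulties account for most of its length. First, the model is updated only between episodes, so it can be wrong many times within one episode. This is handled by removing exceptional episodes with a batched eluder lemma of \citet{wang2024model}. Second, the regret is expanded along the realized trajectories, which produces sums of conditional variances of the optimistic value function. Relating these sums to $\Var^{u_n}$ takes a recursion over higher moments and several Bernstein inequalities. We ask:
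\begin{center}
\textit{Can the same bound be proved without exceptional episodes\\ and without any concentration argument for variances?}
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We stop the accounting of an episode when its squared Hellinger errors add up to one. The delay in updating the model then adds only a constant to the confidence radius, and the usual eluder argument applies (Lemma~\ref{lem:eluder}).
\item We bound the value gap of one episode by its expected stopped error and the variance of its return (Lemma~\ref{lem:episode}). The proof telescopes a single quadratic potential. It replaces both the five-term regret decomposition and the variance lemmas of the original proof.
\item We obtain the theorem of \citet{zhao2025}, with fewer logarithmic factors, from four lemmas that are all proved here. Their printed statement leaves implicit two conventions on which their proof relies: the values of all candidate models are normalized, and the eluder dimension is monotone in its scale. We state both, and we show that the bound is false without either (Remark~\ref{rem:conv}).
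\end{itemize}
The entire proof is in Appendix~\ref{app:main}. It does not depend on Appendix~\ref{app:add}.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides an absolute constant. Mean and variance under a density $p$ are written $\EE_p$ and $\VV_p$. The squared Hellinger distance is $\HH^2(p\,\|\,q)=\frac12\int(\sqrt p-\sqrt q)^2\in[0,1]$.

\section{Additional Related Work}

\subsection{Continuous-time reinforcement learning}

Optimistic model-based methods for nonlinear continuous-time systems were analyzed by \citet{treven2023} and, in terms of the eluder dimension, by \citet{zhao2025uai}. \citet{blanchet2026} obtain logarithmic regret, uniformly in the time step, under stability and smoothness conditions. The algorithm and the bound studied here are due to \citet{zhao2025}. So is the idea of controlling the reward inside an interval through one measurement at a uniformly random time. We know of no proof of their theorem besides their own.

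\subsection{Variance-aware reinforcement learning}

The closest discrete-time result is that of \citet{wang2024model}, whose analysis \citet{zhao2025} adapt. Three of our ingredients are standard, and we reprove them for completeness. Lemma~\ref{lem:mean} is a form of Lemma~4.3 of \citet{wang2024more}. Lemma~\ref{lem:mle} is the usual likelihood argument with brackets \citep{geer2000,agarwal2020,wang2023}. The counting in Lemma~\ref{lem:eluder} is that of \citet{russo2013} and \citet[Proposition~21]{liu2022}.

The other steps also have precedents. \citet{azar2017} use the law of total variance to bound regret. \citet{zhang2021} telescope squared values and close the estimate by a recursion over higher moments, which \citet{chen2021} avoid by a self-bounding argument. \citet[Lemma~5.1]{goo2026} telescope squares in expectation, including the square of a value difference, and our potential is a shifted form of that device. \citet{foster2024} and \citet{levy2026} compare values through the Hellinger distance between whole trajectories. The latter also work with stopped trajectories and expected clipped sums. What we add is one stopping time that serves both the eluder count and the potential argument, so that neither a batched eluder lemma nor a chain rule for the Hellinger distance is needed.

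\section{Problem Setup}

\paragraph{Stochastic Differential Equation Formulation.}
We work in the setting of \citet{zhao2025}. A model is a pair $\theta=(f,g)$ in a class $\Theta=\cF\times\cG$, which contains the true model $\theta^*$. Under $\theta$ and a policy $u\in\Pi$, the state $x(t)\in\cX\subseteq\RR^l$ is the time-homogeneous Markov process that solves
\[
dx(t)=f\big(x(t),u(x(t))\big)\,dt+g\big(x(t),u(x(t))\big)\,dw(t).
\]
For $y=(u,x,t)$ in $\cY=\Pi\times\cX\times(0,T]$, let $p_\theta(y)=p_\theta(\cdot\mid y)$ be the density of $x(t)$ given $x(0)=x$. Given a reward function $b$, put $b^u(x)=b(x,u(x))$ and
\[
V_\theta(u,x,t)=\int_0^{T-t}\EE_{p_\theta(u,x,s)}[b^u]\,ds,
\qquad R_\theta(u)=V_\theta(u,\xini,0).
\]
For $0<\Delta\le T-t$, the Markov property gives
\begin{equation}\label{eq:bellman}
V_\theta(u,x,t)=\EE_{p_\theta(u,x,\Delta)}\big[V_\theta(u,\cdot,t+\Delta)\big]+\int_0^\Delta\EE_{p_\theta(u,x,s)}[b^u]\,ds .
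\end{equation}

\paragraph{Learning Protocol.}
In episode $n\in[N]$ the learner chooses a policy $u_n$, and a trajectory $x_n(\cdot)$ is drawn under $(\theta^*,u_n)$ from $\xini$. The episode has a fixed grid $0=t_n^0<\dots<t_n^{m_n}=T$. We write
\[
\Delta_{n,k}=t_n^{k+1}-t_n^k,\qquad \bDelta_n^2=\sum_{k<m_n}\Delta_{n,k}^2,\qquad M=\sum_{n=1}^N m_n .
\]
We exclude the trivial case of a single episode, so $M\ge N\ge2$.

\paragraph{Performance Metric.}
With $u^*$ a maximizer of $R_{\theta^*}$ over $\Pi$, let
$\Reg(N)=\sum_{n=1}^N\big(R_{\theta^*}(u^*)-R_{\theta^*}(u_n)\big)$.

\section{CTRL with Maximum Likelihood Estimation}

We recall CT-MLE \citep[Algorithms~1 and~2]{zhao2025}.

\paragraph{Randomized Additional Measurement.}
For each interval, the algorithm draws an offset $\hat\Delta_{n,k}$ uniformly from $(0,\Delta_{n,k})$, independently of the other offsets and of the driving noise. It records two streams of input--output pairs:
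\begin{align*}
y_{n,k}&=(u_n,x_n(t_n^k),\Delta_{n,k}), & z_{n,k}&=x_n(t_n^{k+1}),\\
\hat y_{n,k}&=(u_n,x_n(t_n^k),\hat\Delta_{n,k}), & \hat z_{n,k}&=x_n(t_n^k+\hat\Delta_{n,k}).
\end{align*}

\paragraph{Maximum Likelihood Estimation.}
Before episode $n$, the first stream and a radius $\beta$ determine
\[
\cL_n(\theta)=\sum_{i<n}\sum_{k<m_i}\log p_\theta(z_{i,k}\mid y_{i,k}),
\qquad
\cP_n=\Big\{\theta\in\Theta:\ \cL_n(\theta)\ge\max_{\theta'\in\Theta}\cL_n(\theta')-\beta\Big\}.
\]
The second stream determines $\hat\cP_n$ in the same way. The algorithm chooses $(u_n,\theta_n)$ to maximize $R_\theta(u)$ over $u\in\Pi$ and $\theta\in\cP_n\cap\hat\cP_n$, and plays $u_n$. If the intersection is empty, the choice is arbitrary. As usual, maximizers are taken to exist and to be selected measurably.

\section{Analysis of CT-MLE}

We first list the assumption and the complexity measures.

\begin{assumption}\label{ass}
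The learner knows $b$ and $\xini$, and $0\le b\le1$. Under $\theta^*$ and any $u\in\Pi$, the return $\int_0^Tb^u(x(t))\,dt$ of a trajectory from $\xini$ is almost surely at most $1$.
\end{assumption}

\begin{definition}
The total variance $\Var^u$ is the variance of this return. The value scale of the class is $B=\max\{1,\ \sup_{\theta,u,x,t}V_\theta(u,x,t)\}$.
\end{definition}

\begin{definition}\label{def:eluder}
Let $\psi_\theta(y)=\HH^2(p_\theta(y)\,\|\,p_{\theta^*}(y))$. Call $y^1,\dots,y^L\in\cY$ an $\epsilon$-eluder sequence if for each $j\in[L]$ some $\theta\in\Theta$ has $\sum_{i<j}\psi_\theta(y^i)\le\epsilon<\psi_\theta(y^j)$. The eluder dimension $d_{1/\epsilon}$ is the least $d\ge1$ that bounds the length of every $\epsilon'$-eluder sequence with $\epsilon'\ge\epsilon$.
\end{definition}

\begin{definition}
An $\epsilon$-bracket is a pair of functions $\underline p\le\bar p$ with $\sup_{y\in\cY}\int(\bar p-\underline p)(z\mid y)\,dz\le\epsilon$. The bracketing number $\cC_{1/\epsilon}$ is the least size of a family of $\epsilon$-brackets such that each $\theta\in\Theta$ satisfies $\underline p\le p_\theta\le\bar p$ for one of them.
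\end{definition}

\begin{theorem}\label{thm:main}
Fix any grid and any $\delta\in(0,1)$. Let $\beta=5\log(N\cC_{3M}/\delta)$ and $K=d_M\,\beta\log M$. Under Assumption~\ref{ass}, with probability at least $1-3\delta$, CT-MLE satisfies
\[
\Reg(N)\lesssim BK+\sqrt{K\sum_{n=1}^N\big(\bDelta_n^2+\Var^{u_n}\big)} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $A_n$ be the sum of the errors $\psi_{\theta_n}$ at the inputs of episode $n$, stopped once it reaches $1$. Let $S_n$ be its expectation given the earlier episodes.
\begin{itemize}[leftmargin=*]
\item The model $\theta_n$ has total error at most $4\beta$ on earlier episodes. Before the stop, its error within episode $n$ is at most a constant. The eluder argument gives $\sum_nA_n\lesssim K$. Since $A_n\le3$, also $\sum_nS_n\lesssim K$.
\item Let $D_k$ be the optimistic value minus the true value at the $k$-th grid point. The one-step error involves the standard deviation of $D_{k+1}$, and the convexity of $(B+D_k)^2$ absorbs this term. Stopping early costs $O(B)$ and has probability at most $S_n$. Hence
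$D_0\lesssim\sqrt{S_n(\bDelta_n^2+\Var^{u_n})}+BS_n$.
\end{itemize}
Optimism and the Cauchy--Schwarz inequality finish the proof. The details are in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Main theorem of \citealp{zhao2025}]
Let $\iota=\log(N/\delta)\log M$. In the setting of Theorem~\ref{thm:main} with values in $[0,1]$, with probability at least $1-8\delta$,
\begin{equation}\label{eq:orig}
\Reg(N)\lesssim\iota\Bigg(d_{8\beta M}\,\beta+\sqrt{d_M\,\beta\sum_{n=1}^N\big(\bDelta_n^2+\Var^{u_n}\big)}\Bigg).
\end{equation}
\end{corollary}
\begin{proof}
Here $B=1$, $d_M\le d_{8\beta M}$ and $\sqrt{\log M}\lesssim\log M\lesssim\iota$.
\end{proof}

\begin{remark}\label{rem:conv}
Two conventions are implicit in the original statement of \eqref{eq:orig}. First, Assumption~\ref{ass} concerns only the true model, but the original proof also uses that the optimistic value function lies in $[0,1]$. \citet{wang2024model} assume this explicitly. Theorem~\ref{thm:main} needs only Assumption~\ref{ass} and records the dependence on $B$. Second, the definition of the eluder dimension displayed by \citet{zhao2025} mentions only $\epsilon'=\epsilon$. The standard definition \citep{russo2013,liu2022}, on which the eluder argument rests, allows all $\epsilon'\ge\epsilon$. Appendix~\ref{app:examples} shows that \eqref{eq:orig} is false if either convention is dropped.
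\end{remark}

\begin{remark}\label{rem:variants}
The proof yields two variants; see Appendix~\ref{app:variants}.
(a) If the bound on the return in Assumption~\ref{ass} holds under every $\theta\in\Theta$, then $B$ may be replaced by $1$. Thus \eqref{eq:orig} also holds under this reading of the normalization.
(b) If all gaps are at most $1$, then $\bDelta_n^2$ may be replaced by $\max_k\Delta_{n,k}$. For equal gaps $\Delta$, the measurement term then changes from $NT\Delta$ to $N\Delta$.
\end{remark}

\section{Conclusion and Limitations}

\paragraph{Conclusion.}
Once episodes are stopped at unit error, the instance-dependent bound for CT-MLE follows from the standard likelihood and eluder arguments and one potential inequality. Variances enter only through their expectations, so they never have to be shown to concentrate.

\paragraph{Limitations.}
We have changed only the analysis. The algorithm still needs a realizable class, a known reward and an oracle for optimistic planning. We prove no matching lower bound.

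\appendix

\section{Additional Results from Main Paper}\label{app:add}

This appendix supports Remarks~\ref{rem:conv} and~\ref{rem:variants}. It is best read after Appendix~\ref{app:main}.

\subsection{Examples for Remark~\ref{rem:conv}}\label{app:examples}

In both examples $\cX=\RR$, the policies are the constant ones, $N$ is large, and $\delta=1/20$. The bound \eqref{eq:orig} would then hold with probability at least $0.6$.

\paragraph{Unnormalized candidate models.}
Take a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. There are two actions, $0$ and $1$, which do not affect the dynamics. Let
\[
f_\pm(x)=x\pm\chi(x),\quad g(x)=x,\quad \xini=20N,\quad b(x,0)=\ind\{x<0\},\quad b(x,1)=1/T,
\]
and let $f_+$ be the true drift. Transition densities exist by H\"ormander's theorem \citep[Section~2.3]{nualart2006}: in one dimension, for smooth coefficients with bounded derivatives, it suffices that $g\ne0$ or $fg'\ne0$ at the starting point. With $Z_t=e^{w(t)+t/2}$, It\^o's formula gives
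\[
x(t)=Z_t\Big(\xini\pm\int_0^t\chi(x(s))\,Z_s^{-1}\,ds\Big).
\]
Under $f_+$ the state stays positive. The two policies therefore have deterministic returns $0$ and $1$, and Assumption~\ref{ass} holds.

Let $\alpha$ be the probability that $\xini Z_t<1$ for all $t\in[1,2]$. This event occurs if $w(1)\le-\log\xini-2$ and $\sup_{t\in[1,2]}(w(t)-w(1))<1$, so $\log(1/\alpha)=O(\log^2N)$. On this event, under $f_-$, we have $\chi(x(t))=1$ on $[1,2]$, and hence $x(t)<0$ for all $t\ge2$. Set $T=2+2/\alpha$. Then action $0$ has value at least $2$ under $f_-$, so CT-MLE plays it whenever $f_-$ is in both confidence sets.

If $f_-$ generated the data, it would stay in both sets with probability at least $0.9$, by Lemma~\ref{lem:mle}, which does not involve rewards. Now drive the two models with the same noise and offsets. Both paths equal $\xini Z_t$ unless this process reaches $2$. By Ville's inequality for the martingale $1/Z_t$, that has probability at most $1/(10N)$ per episode. Hence, under $f_+$, $\Reg(N)=N$ with probability at least $0.8$.

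On the other hand, $\cC_{3M}\le2$, and the eluder dimension is $1$ because only one $\psi_\theta$ is nonzero. With $\lceil NT^2\rceil$ equal gaps per episode, $\sum_n\bDelta_n^2\le1$ and $\log M=O(\log^2N)$. The right side of \eqref{eq:orig} is then $O(\log^4N)$.

\paragraph{Eluder dimension at a single scale.}
Let $T=1$, $m_n=1$, $\xini=0$ and $\cF=\{0\}$, so that $B=1$ and $M=N$. The actions are $0,\dots,N$. Put $\gamma=1+4/\sqrt N$. The class $\cG$ consists of the true diffusion $g^*\equiv1$ and of $g_1,\dots,g_N$, where $g_j$ equals $2$ under action $j$ and $\gamma$ under all other actions. Each false model has, everywhere on $\cY$,
\[
\psi_\theta\ge1-\sqrt{2\gamma/(1+\gamma^2)}=(4+o(1))/N .
\]
So for $\epsilon\le1/N$, the longest $\epsilon$-eluder sequence has length $1$. With the single-scale definition, the right side of \eqref{eq:orig} would be $O(\sqrt N\log^{5/2}N)$.

Let $\nu(c)=\int_0^1\PP(|c\,w(t)|>1)\,dt$. Set $b(x,0)=(\nu(1)+\nu(2))/2$ and $b(x,j)=\ind\{|x|>1\}$ for $j\ge1$. While some $g_j$ lies in both confidence sets, CT-MLE plays a nonzero action and loses $(\nu(2)-\nu(1))/2>0$.

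Before any episode $n$, some action $j\in[N]$ has not been played. In either stream, the log-likelihood ratio of this $g_j$ to $g^*$ is
\[
\sum_{i<n}\Big(\tfrac12(1-\gamma^{-2})\,\xi_i^2-\log\gamma\Big),
\]
where the $\xi_i$ are independent standard normal variables that do not depend on $j$. The summands have mean and variance $O(1/N)$. By Kolmogorov's inequality, all these sums exceed $-\log N$ with probability $1-o(1)$. By \eqref{eq:mle}, with probability at least $0.9$ no model ever has a log-likelihood ratio above $2\log(\cC_{3M}/\delta)+2/3\le\beta-\log N$. On both events, $g_j$ lies in both confidence sets. So the regret is linear in $N$ with probability at least $0.9-o(1)$.

\subsection{Proof of Remark~\ref{rem:variants}}\label{app:variants}

Only Lemma~\ref{lem:episode} is affected, and we use the notation of its proof.

(a) Call $(x,t)$ admissible if, under $(\theta,u)$ and from $x(t)=x$, the reward collected on $[t,T]$ is almost surely at most $1$. Replace $V_\theta(u,x,t)$ by $0$ at all other pairs. The new function lies in $[0,1]$ and is unchanged at $(\xini,0)$. Since $b\ge0$, the process under $\theta$ almost surely moves from an admissible pair to an admissible pair. So the new function satisfies \eqref{eq:bellman} with $\le$ in place of $=$. This suffices, because the proof uses only an upper bound on $e_k$.

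(b) Put $\tilde\Delta_k=(\Delta_k\EE_kr_k)^{1/2}$. Then $\sigma_k(r_k)\le\tilde\Delta_k$. By Lemma~\ref{lem:mean}, the bound $\VV_{p_s}[b^u]\le\EE_{p_s}[b^u]$ and Cauchy--Schwarz, the integral in \eqref{eq:error} is at most $3\tilde\Delta_k\sqrt{\eta_k}+2\int_0^{\Delta_k}a(s)\,ds$. Since $\Delta_k\le1\le B$, we have $2Ba(\Delta_k)+2\int_0^{\Delta_k}a(s)\,ds\le2B\eta_k$. So \eqref{eq:onestep} holds with $\tilde\Delta_k$ in place of $\Delta_k$. Finally, $\EE_0\sum_k\tilde\Delta_k^2\le\max_k\Delta_k$ by Assumption~\ref{ass}. \qed

\section{Proof of Main Theorem}\label{app:main}

Let $\cH_{n,k}$ be the $\sigma$-field generated by the paths and offsets of the first $n-1$ episodes, the path $x_n$ on $[0,t_n^k]$, and the offsets $\hat\Delta_{n,j}$ with $j<k$. The pair $(u_n,\theta_n)$ is $\cH_{n,0}$-measurable. Write $\psi_n=\psi_{\theta_n}$, and define the error of interval $k$ as
\[
h_{n,k}=\psi_n(y_{n,k})+\psi_n(\hat y_{n,k})\in[0,2].
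\]
Let $\tau_n$ be the first $k\le m_n$ with $\sum_{j<k}h_{n,j}\ge1$, or $m_n$ if there is none. Set
\[
A_n=\sum_{k<\tau_n}h_{n,k},\qquad S_n=\EE[A_n\mid\cH_{n,0}].
\]
By construction,
\begin{equation}\label{eq:stop}
\{k<\tau_n\}\in\cH_{n,k}\qquad\text{and}\qquad\ind\{\tau_n<m_n\}\le A_n\le3 .
\end{equation}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:mean}
For densities $p,q$ and a function $\varphi$ with values in $[0,c]$,
\[
\EE_q[\varphi]-\EE_p[\varphi]\le3\sqrt{\VV_p[\varphi]\,\HH^2(p\,\|\,q)}+2c\,\HH^2(p\,\|\,q).
\]
\end{lemma}
\begin{proof}
Integrate $\varphi-\EE_p[\varphi]$ against $q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Bound the first part by Cauchy--Schwarz and $2\sqrt2\le3$, and the second by $\varphi-\EE_p[\varphi]\le c$.
\end{proof}

\subsection{Lemmas on confidence sets}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $c$ with probability at most $1/c$.

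\begin{lemma}\label{lem:mle}
With probability at least $1-2\delta$, for every $n\in[N]$,
\[
\theta^*\in\cP_n\cap\hat\cP_n\qquad\text{and}\qquad
\sum_{i<n}\sum_{k<m_i}\big(\psi_n(y_{i,k})+\psi_n(\hat y_{i,k})\big)\le4\beta .
\]
\end{lemma}
\begin{proof}
Write $p^*=p_{\theta^*}$ and $\epsilon=1/(3M)$. List one of the two streams in time order as $(y_j,z_j)_{j\le M}$. Given $y_j$ and the earlier pairs of this stream, $z_j$ has density $p^*(y_j)$. Fix a minimal family of $\epsilon$-brackets. For the upper function $\bar p$ of one of them, let
\[
\rho(y)=\int\sqrt{\bar p(z\mid y)\,p^*(z\mid y)}\,dz,\qquad
W_J=\prod_{j\le J}\sqrt{\frac{\bar p(z_j\mid y_j)}{p^*(z_j\mid y_j)}}\;e^{1-\rho(y_j)} .
\]
Since $\rho e^{1-\rho}\le1$, the process $W$ is a supermartingale. So with probability at least $1-2\delta$, we have $W_J\le\cC_{3M}/\delta$ for all $J$, all brackets and both streams.

Given $\theta$, take a bracket that contains $p_\theta$. We have $(\sqrt{\bar p}-\sqrt{p_\theta})^2\le\bar p-p_\theta$ and $\int\bar p\le1+\epsilon$. Hence, at every $y$,
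\[
\psi_\theta\le\int\big(\sqrt{\bar p}-\sqrt{p_\theta}\big)^2+\int\big(\sqrt{\bar p}-\sqrt{p^*}\big)^2\le2\epsilon+2(1-\rho).
\]
Therefore, for all $\theta$ and $J$,
\begin{equation}\label{eq:mle}
\sum_{j\le J}\log\frac{p_\theta(z_j\mid y_j)}{p^*(z_j\mid y_j)}+\sum_{j\le J}\psi_\theta(y_j)
\le2\log W_J+2M\epsilon\le2\log\frac{\cC_{3M}}{\delta}+\frac23\le\beta .
\end{equation}
Take $J=\sum_{i<n}m_i$. Since $\psi_\theta\ge0$, \eqref{eq:mle} puts $\theta^*$ in both confidence sets. Then $\theta_n$ lies in both as well, so for $\theta=\theta_n$ the first sum is at least $-\beta$. The second sum is thus at most $2\beta$ in each stream.
\end{proof}

Stopping lets us treat the inputs as if the model were updated after each one.

\begin{lemma}\label{lem:eluder}
On the event of Lemma~\ref{lem:mle}, $\sum_{n=1}^NA_n\le2+d_M\big(1+(4\beta+2)\log M\big)$.
\end{lemma}
\begin{proof}
List the inputs $y_{n,k},\hat y_{n,k}$ with $k<\tau_n$ in lexicographic order of $(n,k)$. The \emph{error} of a listed input from episode $n$ is its value under $\psi_n$. The sum of $\psi_n$ over all its predecessors in the list is at most $\Lambda=4\beta+2$. Indeed, earlier episodes contribute at most $4\beta$, earlier intervals of episode $n$ less than $1$, and the other input of the same interval at most $1$.

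Fix $\epsilon\ge1/M$, and start with $\lfloor\Lambda/\epsilon\rfloor+1$ empty sequences. Go through the listed inputs with error above $\epsilon$ in order. For such an input from episode $n$, the sum of $\psi_n$ over one of the sequences is at most $\epsilon$, by pigeonhole. Append the input to that sequence. Every sequence remains an $\epsilon$-eluder sequence. So the number $Q(\epsilon)$ of listed inputs with error above $\epsilon$ is at most $d_M(\Lambda/\epsilon+1)$. The list has at most $2M$ entries, and therefore
\[
\sum_nA_n=\int_0^1Q(\epsilon)\,d\epsilon\le2+\int_{1/M}^1d_M\Big(\frac\Lambda\epsilon+1\Big)d\epsilon\le2+d_M(1+\Lambda\log M).\qedhere
\]
\end{proof}

\subsection{Lemma about one episode}

The next lemma holds whether or not $\theta_n$ fits the data.

\begin{lemma}\label{lem:episode}
For every $n$, almost surely,
\[
R_{\theta_n}(u_n)-R_{\theta^*}(u_n)\le16\sqrt{S_n\big(\bDelta_n^2+\Var^{u_n}\big)}+24BS_n .
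\]
\end{lemma}
\begin{proof}
Drop the index $n$. Let $\EE_k$ and $\sigma_k$ denote the conditional mean and standard deviation given $\cH_{n,k}$. Define
\[
r_k=\int_{t^k}^{t^{k+1}}b^u(x(t))\,dt,\qquad
V_k=V_\theta(u,x(t^k),t^k),\qquad
D_k=V_k-\EE_k\sum_{j\ge k}r_j .
\]
Then $D_0=R_\theta(u)-R_{\theta^*}(u)$, $D_m=0$ and $|D_k|\le B$. Let $G_k=\EE_k\sum_{j<m}r_j$ be the Doob martingale of the return, and put $v_k=\sigma_k(G_{k+1})$. Its increments are orthogonal, so
\begin{equation}\label{eq:ltv}
\EE_0\sum_{k<m}v_k^2=\Var^u .
\end{equation}

\emph{Step 1: one interval.}
Fix $k<m$. Write $q_s=p_\theta(u,x(t^k),s)$, $p_s=p_{\theta^*}(u,x(t^k),s)$ and $a(s)=\HH^2(p_s\,\|\,q_s)$. The offset $\hat\Delta_k$ is uniform and independent of $\cH_{n,k}$, so
\[
\eta_k:=\EE_kh_k=a(\Delta_k)+\frac1{\Delta_k}\int_0^{\Delta_k}a(s)\,ds .
\]
Let $e_k=D_k-\EE_kD_{k+1}=V_k-\EE_k[r_k+V_{k+1}]$. By \eqref{eq:bellman},
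\begin{equation}\label{eq:error}
e_k=\big(\EE_{q_{\Delta_k}}-\EE_{p_{\Delta_k}}\big)\big[V_\theta(u,\cdot,t^{k+1})\big]+\int_0^{\Delta_k}\big(\EE_{q_s}-\EE_{p_s}\big)[b^u]\,ds .
\end{equation}
Apply Lemma~\ref{lem:mean} to both terms. The first is at most $3\sqrt{\eta_k}\,\sigma_k(V_{k+1})+2B\eta_k$. In the second, the integrand is at most $\frac32\sqrt{a(s)}+2a(s)\le4\sqrt{a(s)}$, so the integral is at most $4\Delta_k\sqrt{\eta_k}$ by Jensen's inequality. Also $V_{k+1}=D_{k+1}+G_{k+1}-\sum_{j\le k}r_j$ and $0\le r_k\le\Delta_k$, so $\sigma_k(V_{k+1})\le\sigma_k(D_{k+1})+v_k+\Delta_k$. Together these give
\begin{equation}\label{eq:onestep}
e_k\le\sqrt{\eta_k}\,\big(3\sigma_k(D_{k+1})+3v_k+7\Delta_k\big)+2B\eta_k .
\end{equation}

\emph{Step 2: the potential.}
Let $\Phi_k=(B+D_k)^2$. Then
\[
\Phi_k-\EE_k\Phi_{k+1}=\big(2B+D_k+\EE_kD_{k+1}\big)\,e_k-\sigma_k(D_{k+1})^2 .
\]
The factor multiplying $e_k$ lies in $[0,4B]$. Insert \eqref{eq:onestep}, and use $12B\sqrt{\eta_k}\,\sigma-\sigma^2\le36B^2\eta_k$ with $\sigma=\sigma_k(D_{k+1})$. This gives
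\begin{equation}\label{eq:drift}
\Phi_k-\EE_k\Phi_{k+1}\le B\sqrt{\eta_k}\,(12v_k+28\Delta_k)+44B^2\eta_k .
\end{equation}

\emph{Step 3: summing up to the stop.}
Sum \eqref{eq:drift} over $k<\tau$ and apply $\EE_0$. Since $\{k<\tau\}\in\cH_{n,k}$, the left side telescopes and $\EE_0\sum_{k<\tau}\eta_k=S$. By Cauchy--Schwarz and \eqref{eq:ltv},
\[
\Phi_0-\EE_0\Phi_\tau\le B\sqrt S\,\big(12\sqrt{\Var^u}+28\bDelta\big)+44B^2S .
\]
We have $\Phi_\tau=B^2$ if $\tau=m$, and $\Phi_\tau\le4B^2$ always. So \eqref{eq:stop} gives $\EE_0\Phi_\tau\le B^2+3B^2S$. Since $\Phi_0\ge B^2+2BD_0$, we obtain
\[
D_0\le\sqrt S\,\big(6\sqrt{\Var^u}+14\bDelta\big)+24BS .
\]
The lemma follows because $6^2+14^2\le16^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $0\le A_n\le3$ and $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\EE\big[e^{-A_n/3}\mid\cH_{n,0}\big]\le1-S_n/6\le e^{-S_n/6}.
\]
Thus $\exp\big(\sum_n(S_n/6-A_n/3)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta$,
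\[
\sum_nS_n\le2\sum_nA_n+6\log(1/\delta).
\]
With probability at least $1-3\delta$, this event and that of Lemma~\ref{lem:mle} both hold. Lemma~\ref{lem:eluder} then gives $\sum_nS_n\lesssim K$. Moreover $\theta^*\in\cP_n\cap\hat\cP_n$, so $R_{\theta^*}(u^*)\le R_{\theta_n}(u_n)$ for every $n$. By Lemma~\ref{lem:episode} and Cauchy--Schwarz,
\begin{align*}
\Reg(N)&\le24B\sum_nS_n+16\sqrt{\sum_nS_n}\,\sqrt{\sum_n\big(\bDelta_n^2+\Var^{u_n}\big)}\\
&\lesssim BK+\sqrt{K\sum_n\big(\bDelta_n^2+\Var^{u_n}\big)}.\qedhere
\end{align*}
\end{proof}

\end{document}
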